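\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Price of a Nonconvex Representation in\\ Nonlinear Compositional Convex Optimization}
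\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $F(x)+H(g(x))$, with $H$ convex and Lipschitz and $g$ smooth and Lipschitz, when the objective is convex but the coupling $\ip{y,g(x)}$ need not be convex in $x$.
An algorithm knows $H$ completely and accesses $g$ through values and Jacobian-vector products.
We show that a nonconvex representation costs a polynomial factor, and we determine this factor in two models.
With Euclidean Lipschitz constants and unrestricted dimension, the randomized oracle complexity is $\Theta(\eps^{-5/4})$, and for small $\eps$ we find its dependence on all parameters up to absolute constants.
Hence the $\Oc(1/k)$ rate of primal-dual methods does not extend to this class.
For a convex maximum of polynomially many smooth Lipschitz functions in polynomial dimension, the deterministic complexity is $\eps^{-1+o(1)}$, against $\eps^{-2/3+o(1)}$ for affine functions.
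Both lower bounds come from nonconvex pieces that never affect the objective but conceal the pieces that do.
As an application, we obtain the optimal order $\eps^{-5/4}$ for cone programs whose nonconvex constraints describe a bounded convex set, given an error bound and a feasible starting point.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper determines the oracle complexity of the compositional problem
\begin{equation}\label{eq:P}
\Pc^\star:=\min_{x\in\R^p}\big\{\Pc(x):=F(x)+H(g(x))\big\},\tag{P}
\end{equation}
in the following setting:
\begin{enumerate}
\item $F=f+h$, with $f$ smooth and $h$ proper, closed, and convex;
\item $H:\R^n\to\R$ is convex and Lipschitz, and $g:\R^p\to\R^n$ is smooth and Lipschitz;
\item $\Pc$ is convex.
\end{enumerate}
Zhu, Liu, and Tran-Dinh \cite{ZLT} introduce \eqref{eq:P} by requiring $F$ and $H\circ g$ to be convex.
Their $\Oc(1/k)$ rate uses a stronger condition: $\ip{y,g(\cdot)}$ is convex for every $y\in\mathrm{dom}(H^*)$.
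We call such a pair $(H,g)$ a \emph{convex representation}.
Our question is whether fast rates come from the convexity of the problem or from that of its representation.

\paragraph{Representative applications.}
A worst-case loss $\max_j g_j$ can be convex although some scenario losses $g_j$ are not, since each $g_j$ matters only where it is active.
Similarly, a convex feasible set may be given by nonconvex inequalities, such as $x_1x_2\ge1$, $x\ge0$.
Lasserre \cite{Las} showed that, under Slater's condition and nondegeneracy, the KKT conditions characterize optimality for any such description.
It is natural to ask whether complexity is equally insensitive to the description.

\paragraph{Limitation of existing work.}
The literature leaves three gaps.

$\diamond$~\textbf{Model assumptions.}
Smoothing, mirror-prox, and primal-dual methods \cite{HA,Nem,Nes,ZL,ZLT} need a convex-concave saddle function.
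The subgradient method needs only a convex objective, but takes $\Oc(\eps^{-2})$ steps.

$\diamond$~\textbf{Convergence guarantees.}
The prox-linear theory of Drusvyatskiy and Paquette \cite{DP} permits any smooth $g$, and gives $\Ot(\eps^{-3})$ Jacobian-vector products for approximate stationarity.
Their inertial variant adapts to convexity, but does not determine the complexity of \eqref{eq:P}.

$\diamond$~\textbf{Lower bounds.}
The bounds in \cite{KS,OX} use affine $g$ and cannot detect the effect of a representation.
Those for nonconvex-concave minimax problems \cite{LTZJ,WGY,ZYGKH} rely on an inner maximization that is hard to solve.
In \eqref{eq:P} the inner maximization is free, and exact values and subgradients of $\Pc$ are available.

\paragraph{Our approach.}
Our hard objective is a maximum of $k$ convex pieces, each of which takes $m$ oracle calls to minimize.
With a convex representation, all pieces can be minimized in parallel.
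We surround each piece by many nonconvex \emph{decoys} that lie below $\Pc$ everywhere.
A piece cannot be told apart from its decoys until the preceding piece has been minimized, so order $km$ calls are needed.
For the matching upper bounds, we accelerate the proximal-point method on $\Pc$ itself and use the representation only inside the proximal subproblems.

\paragraph{Our contribution.}
Let $G$, $L$, and $\rho$ be the Lipschitz, smoothness, and weak convexity constants of the representation, and let $R$ bound the distance to a solution (see Section~\ref{sec:back}). Put
\begin{equation}\label{eq:T}
T_{\rm E}:=\sqrt{\frac{LR^2}{\eps}}+\frac{GR}{\eps}\Big(1+\frac{\rho R^2}{\eps}\Big)^{1/4},
\qquad
T_{\rm M}:=\frac{L^{1/3}G^{2/3}R^{4/3}}{\eps}.
\end{equation}
For sufficiently small $\eps$, we prove the following.
\begin{itemize}
\item[(a)] With Euclidean constants and unrestricted dimension, the randomized complexity of \eqref{eq:P} is $\Theta(T_{\rm E})$, with no logarithmic gap. The lower bound holds even though $H$ is known and arbitrary computations with it are free.
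\item[(b)] For a convex maximum of $G$-Lipschitz, $L$-smooth functions, deterministic algorithms need $\Omega(T_{\rm M})$ calls, already with $n$ and $p$ polynomial in $GR/\eps$. For every $\nu>0$, a deterministic algorithm attains $\Ot((LR^2/\eps)^\nu T_{\rm M})$. So the optimal exponent is $1$, whereas it is $2/3$ for affine pieces \cite{KOS,KS}.
\item[(c)] For cone programs with a bounded convex feasible set, an error bound, and a feasible starting point, the optimal randomized order is $\eps^{-5/4}$.
\end{itemize}
We do not settle the randomized complexity in (b), for which we prove only the upper bound $\Ot(T_{\rm M})$.

\paragraph{Comparison with the most related work.}
Firstly, the lower bounds are the main novelty.
Chains of coordinates are a classical device, but we know of no earlier use of inactive nonconvex pieces to serialize them.
Secondly, hiding a planted matrix in Gaussian noise is due to Simchowitz, El Alaoui, and Recht \cite{SER}, and a fixed schedule of disclosures also appears in \cite{ZWZ}.
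We use both within a short contiguity argument.
Thirdly, our randomized algorithm follows Asi et al.\ \cite{ACJJS}, who combine accelerated proximal points with multilevel debiasing \cite{BG,RG}.
We supply inner solvers for \eqref{eq:P} and, in the Euclidean model, an analysis without logarithmic losses.
Fourthly, our deterministic algorithm nests the scheme of Monteiro and Svaiter \cite{MS} and the recursive regularization of Allen-Zhu \cite{AZ}.
For finite maxima, both algorithms call the matrix-game solver of Karmarkar, O'Carroll, and Sidford \cite{KOS}.
Finally, unlike the method of \cite{ZLT}, our algorithms are not single-loop.

\paragraph{Paper outline.}
Section~\ref{sec:back} fixes the assumptions and the oracle.
Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:low} the lower bounds, and Section~\ref{sec:cone} the application to cone programs.
The proofs are in the appendices.

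\section{Background and Oracle Model}\label{sec:back}

\subsection{Basic concepts}
The symbol $\norm{\cdot}$ denotes the Euclidean norm or the induced operator norm.
We write $g'$ for the Jacobian of $g$ and $H^*$ for the conjugate of $H$.
A function $\psi$ is $L$-smooth if $\nabla\psi$ is $L$-Lipschitz, and $\rho$-weakly convex if $\psi+\frac\rho2\norm{\cdot}^2$ is convex.
The notation $\Ot$ hides polylogarithmic factors in the parameters, which include $n$ and $p$ for finite maxima only.

\subsection{Fundamental assumptions}
\begin{assumption}\label{as:cvx}
$\Pc$ is convex and has a minimizer $x^\star$ with $\norm{x^0-x^\star}\le R$, where $x^0\in\mathrm{dom}(h)$ is given.
\end{assumption}
We combine this with one of two models.
\begin{assumption}[Euclidean model]\label{as:E}
The function $h$ is proper, closed, and convex, $H$ is convex and $M_H$-Lipschitz, $f$ and $g$ are continuously differentiable, $g$ is $M_g$-Lipschitz, and $0<M_gM_H\le G$.
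For every $y\in\mathrm{dom}(H^*)$, the function $\Phi_y:=f+\ip{y,g(\cdot)}$ is $L$-smooth and $\rho$-weakly convex, where $0\le\rho\le L$.
\end{assumption}
\begin{assumption}[Finite maxima]\label{as:M}
We have $f=h=0$ and $H(u)=\max_ju_j$, and each $g_j$ is $G$-Lipschitz and $L$-smooth.
The accuracy satisfies $1\le LR^2/\eps\le(GR/\eps)^4$.
\end{assumption}
If $f$ is convex and $L_f$-smooth and $g'$ is $L_g$-Lipschitz, then Assumption~\ref{as:E} holds with $\rho=L_gM_H$ and $L=L_f+\rho$.
A convex representation allows $\rho=0$.
In \cite{ZLT}, $M_g$ is built from coordinatewise constants, but only the resulting Lipschitz bound on $g$ is used.
Our $M_g$ is that Lipschitz bound, and we claim no lower bound in terms of the larger coordinatewise quantity.

\subsection{Oracle and complexity}
An algorithm knows $h$, $H$, and all constants. One oracle call is the map
\[
(x,v,y)\longmapsto\big(f(x),\ \nabla f(x),\ g(x),\ g'(x)v,\ g'(x)^\top y\big).
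\]
Queries are unrestricted, and there is no linear-span assumption.
An \emph{$\eps$-solution} is a point with $\Pc(x)-\Pc^\star\le\eps$.
The randomized complexity is the least number of calls that yields an $\eps$-solution with probability at least $2/3$ on every instance.

\subsection{The proximal subproblem and its key property}
For $\lambda>0$, let $\Pc_z(u):=\Pc(u)+\frac\lambda2\norm{u-z}^2$.
We call $z$ \emph{regular} if there is a point $z^+$ such that, with $s:=\lambda(z-z^+)$,
\begin{equation}\label{eq:reg}
\Pc(u)\ge\Pc(z^+)+\ip{s,u-z^+}\qquad\text{for all }u.
\end{equation}
Adding the quadratic term gives
\begin{equation}\label{eq:growth}
\mathrm{gap}_z(u):=\Pc_z(u)-\Pc_z(z^+)\ge\tfrac\lambda2\norm{u-z^+}^2.
\end{equation}
Under Assumption~\ref{as:cvx}, every $z$ is regular, and $s$ is the gradient at $z$ of the Moreau envelope of $\Pc$.

\section{Algorithms and Convergence Guarantees}\label{sec:alg}

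\subsection{Intuition and derivation}
Smoothing $H$ can destroy the convexity of $\Pc$.
However, for $\lambda\ge\rho$ the proximal term makes every $\Phi_y$ convex, so $\Pc_z$ can be minimized quickly.

\begin{lemma}\label{lem:inner}
Let $z$ be regular and $\varphi>0$. In each case below, a deterministic method generates $u^0,u^1,\dots$ with
\begin{equation}\label{eq:inner}
\mathrm{gap}_z(u^j)\le4^{-j}B,\qquad B:=\frac{\norm{s}^2}{16\lambda}+\varphi.
\end{equation}
\begin{itemize}
\item[$\mathrm{(a)}$] Under Assumption~\ref{as:E} with $\lambda\ge\rho$, computing $u^0,\dots,u^j$ takes $\Oc(2^jN)$ calls, where
$N:=\lceil8\max\{\sqrt{1+L/\lambda},\,G/\sqrt{\lambda\varphi}\}\rceil$.
Given $S\ge\norm{s}$, a point with $\mathrm{gap}_z\le\varphi$ takes $\Oc(N\log(2+S^2/(\lambda\varphi)))$ calls.
\item[$\mathrm{(b)}$] Under Assumption~\ref{as:M} with $\lambda=L$, one obtains $\mathrm{gap}_z(u^j)\le4^{-j}\varphi$ within $\Ot(1+(2^jG/\sqrt{\lambda\varphi})^{2/3})$ calls.
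\end{itemize}
\end{lemma}

The point $u^0$ is accurate enough for descent.
The momentum step is more sensitive, because it accumulates bias.
We therefore give it an unbiased estimate of $s$, formed from a random pair of consecutive $u^j$.

\subsection{One-iteration analysis}
Put $\tau_k:=\frac2{k+1}$, $t_k:=\frac k{8\lambda}$, and $\Sigma_k:=\frac{k(k+1)}{16\lambda}$.
For a closed convex set $\Xc$, consider the updates
\begin{equation}\label{eq:upd}
z^k:=(1-\tau_k)x^{k-1}+\tau_kv^{k-1},\qquad v^k:=\proj_\Xc(v^{k-1}-t_k\hat s^k).
\end{equation}

\begin{lemma}\label{lem:step}
Let $x^\star\in\Xc$ minimize a function $Q$, and let $\Vc_k:=\Sigma_k[Q(x^k)-Q(x^\star)]+\frac12\norm{v^k-x^\star}^2$.
Suppose that $s\in\R^p$ and $e\in\R$ satisfy $Q(x^k)\le Q(u)+\ip{s,z^k-u}+e$ for all $u$. Then
\[
\Vc_k\le\Vc_{k-1}+t_k\ip{s-\hat s^k,v^{k-1}-x^\star}+\Sigma_k\Big(e+\frac{\norm{\hat s^k}^2}{8\lambda}\Big).
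\]
\end{lemma}

\subsection{The full algorithm}
Algorithm~\ref{alg} combines these two steps.

\begin{algorithm}[ht]
\caption{(Debiased Accelerated Proximal-Point Algorithm)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose $\lambda$, $\varphi$, $K$, and $\Xc$ (by default $\R^p$). Set $v^0:=x^0$.
\For{$k=1,\dots,K$}
\State Compute $z^k$ by \eqref{eq:upd}. Draw $J\ge1$ with $\Pb(J=j)=\pi_j:=2\cdot3^{-j}$.
\State Compute $u^0,\dots,u^J$ by Lemma~\ref{lem:inner} at $z=z^k$.
\State Set $x^k:=u^0$ and $\hat s^k:=\lambda\big[z^k-u^0-(u^J-u^{J-1})/\pi_J\big]$.
\State Compute $v^k$ by \eqref{eq:upd}.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Per-iteration complexity.}
In the Euclidean model, each inner step uses two oracle calls and one proximal step for each of $h$ and $H^*$.
The last iterate $x^K$ is the output of a proximal step for $h$, so it keeps any sparsity or low rank that $h$ induces.

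\subsection{Convergence rates}
\begin{theorem}\label{thm:up}
Let Assumption~\ref{as:cvx} hold.
Set $\lambda:=\rho+\eps/R^2$ under Assumption~\ref{as:E}, and $\lambda:=L$ under Assumption~\ref{as:M}.
With $K:=\lceil4R\sqrt{\lambda/\eps}\rceil$ and $\varphi:=\eps/(10K)$, Algorithm~\ref{alg} satisfies $\E[\Pc(x^K)-\Pc^\star]\le\eps$.
Its expected number of calls is $\Oc(1+T_{\rm E})$ and $\Ot(T_{\rm M})$, respectively.
\end{theorem}
By Markov's inequality, running with accuracy $\eps/6$ and aborting at six times this bound on the expected cost gives an $\eps$-solution with probability at least $2/3$.
Restarting handles the strongly convex case.

\begin{corollary}\label{cor:sc}
Let Assumption~\ref{as:E} hold, let $\Pc$ be $\mu$-strongly convex, and let $\Pc(x^0)-\Pc^\star\le\Delta_0$ with $\Delta_0\ge2\eps$.
Then expected error $\eps$ is reached with an expected number of calls
\[
\Oc\Big(\sqrt{1+L/\mu}\,\log(\Delta_0/\eps)+\frac{G}{\sqrt{\mu\eps}}(1+\rho/\mu)^{1/4}\Big).
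\]
\end{corollary}

Randomization can be removed at an arbitrarily small loss in the exponent.

\begin{theorem}\label{thm:det}
Let $\nu>0$, let $\eps\le LR^2$, and let Assumption~\ref{as:cvx} hold.
A deterministic algorithm finds an $\eps$-solution with $\Ot((LR^2/\eps)^\nu T_{\rm E})$ calls under Assumption~\ref{as:E}, and with $\Ot((LR^2/\eps)^\nu T_{\rm M})$ calls under Assumption~\ref{as:M}.
The hidden constants and logarithmic powers depend on $\nu$.
\end{theorem}

\section{Lower Complexity Bounds}\label{sec:low}
The following theorem is our main result.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ such that the following statements hold whenever $0<\eps\le cLR^2$.
\begin{itemize}
\item[$\mathrm{(a)}$] Every randomized algorithm making at most $cT_{\rm E}$ calls fails to return an $\eps$-solution, with probability at least $0.9$, on some instance satisfying Assumptions~\ref{as:cvx} and \ref{as:E}. In this instance $h=0$, and both $f$ and $H\circ g$ are convex on $\R^p$.
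\item[$\mathrm{(b)}$] If $LR^2/\eps\le(GR/\eps)^4$, then every deterministic algorithm making at most $cT_{\rm M}$ calls fails on some instance satisfying Assumptions~\ref{as:cvx} and \ref{as:M}, with $n$ and $p$ polynomial in $GR/\eps$.
\end{itemize}
\end{theorem}
The dimension in (a) is finite, but we do not estimate it.

\subsection{The hard instance}
The construction has two variants, (E) for part (a) and (M) for part (b).
Fix integers $k,m\ge1$ and a dimension $p\ge4km$.
In (E), let $|\cdot|$ be the $\ell_2$-norm and $\alpha:=(2m)^{-1/2}$.
In (M), let $|\cdot|$ be the $\ell_\infty$-norm and $\alpha:=(2m)^{-1}$. Set
\[
\gamma:=\frac\alpha{\sqrt m},\qquad\delta:=\frac\gamma{\sqrt{2k}},\qquad\eta:=\frac\delta{2k},\qquad\zeta:=\frac\eta{100}.
\]

\paragraph{The outer function.}
Fix linear isometries $V_1,\dots,V_p:\R^p\to\R^D$ with $\norm{V_j^\top V_{j'}}\le\zeta$ for $j\ne j'$.
In (M), take $D=p^2$ and disjoint coordinate blocks.
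In (E), take $D=\lceil64/\zeta^2\rceil p$; such maps exist by Appendix~\ref{app:inst}.
The argument of $H$ consists of scalars $d_0,\dots,d_k$ and vectors $c_i\in\R^p$, $r_i\in\R^D$ for $1\le i\le k$. Define
\begin{equation}\label{eq:H}
H(d,c,r):=\max\Big\{d_0,\ \max_{(i,j)}\big[d_i+c_{ij}+|V_j^\top r_i|\big]\Big\},
\end{equation}
where $(i,j)$ ranges over $(1,1)$ and $\{2,\dots,k\}\times\{1,\dots,p\}$.
This function is public.

\paragraph{The hidden data.}
These consist of:
\begin{itemize}
\item orthonormal vectors $a_{i,l}\in\R^p$, for $1\le i\le k$ and $1\le l\le2m$;
\item indices $j_1=1$ and $j_2,\dots,j_k\in\{1,\dots,p\}$;
\item for each $i$, orthonormal vectors $\xi_{i,2},\dots,\xi_{i,2m}\in\R^p$, which are coordinate vectors in (M).
\end{itemize}
In the domain of $H$, let $e_i$ and $b_{i,1}$ be the unit vectors of the coordinates $d_i$ and $c_{ij_i}$.
For $l\ge2$, let $b_{i,l}$ be $V_{j_i}\xi_{i,l}$ placed in the block $r_i$.
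With $u_{i,l}:=\ip{a_{i,l},x}$, define
\begin{equation}\label{eq:A}
Ax:=\sum_{i=1}^k\Big[\alpha u_{i,1}b_{i,1}+\sum_{l=2}^{2m}(u_{i,l}-u_{i,l-1})b_{i,l}\Big],
\qquad\bar u_i(x):=\frac\alpha m\sum_{l=m+1}^{2m}u_{i,l}.
\end{equation}

\paragraph{The inner map.}
Let $\theta(x):=\sqrt{1+\norm{x}^2}$ and $\omega(t):=\max_{0\le y\le1}\{yt-\eta y^2/2\}$.
Thus $\omega$ vanishes on $(-\infty,0]$, and $\omega(t)\ge\max\{0,t-\eta/2\}$.
Set $w_1:=0$ and $w_i:=\omega(-\bar u_{i-1}-\zeta\theta)$ for $i\ge2$.
For a matrix $W$, define
\begin{equation}\label{eq:g}
g(x):=(A+W)x+\delta(\theta(x)-3)e_0-\sum_{i=1}^ki\eta\,e_i+\sum_{i=2}^kw_i(x)(b_{i,1}-e_i).
\end{equation}
The term $w_i$ cancels in the \emph{true piece} $(i,j_i)$ of $H\circ g$.
In the \emph{decoys} $(i,j)$, $j\ne j_i$, it survives with a negative sign.
It pushes them down as the preceding true piece descends.

\begin{lemma}\label{lem:inst}
Let $\norm{W}\le\zeta$ and $\Pc:=H\circ g$.
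\begin{itemize}
\item[$\mathrm{(a)}$] $\Pc$ is convex on $\R^p$ and has a minimizer of norm at most $4$.
\item[$\mathrm{(b)}$] If $|\bar u_k(x)|\le\zeta\theta(x)$, then $\Pc(x)-\Pc^\star>\delta/3$.
\item[$\mathrm{(c)}$] $H$ is $\sqrt3$-Lipschitz, $g$ is $5$-Lipschitz, and $g'$ is $26k^2\delta$-Lipschitz. If $k=1$, the representation is convex.
\end{itemize}
\end{lemma}

\begin{remark}
Deleting the decoys from \eqref{eq:H} changes neither $g$ nor $\Pc$.
It yields a convex representation, because all remaining multipliers are orthogonal to every $b_{i,1}-e_i$.
The loss relative to $\Oc(1/\eps)$ is therefore due entirely to pieces that do not affect the objective.
\end{remark}

\subsection{Hiding the true pieces}
We reduce the oracle to a linear game with $km$ rounds.
In round $t$, a player makes either a right query $(A+W)v_t$ or a left query $(A+W)^\top v_t$.
Write $t=(i-1)m+l$ with $1\le l\le m$.
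Let $S_t$ be the set of all index pairs that are lexicographically at most $(i,l)$, and let $S_0:=\emptyset$.
After round $t$, the vectors $a$ and $b$ with indices in $S_t$ are disclosed.
In particular, the second half of block $i$ is disclosed together with $(i+1,1)$, and that of block $k$ is never disclosed.

We say that the player is \emph{blind} if every right query satisfies
\begin{equation}\label{eq:blind}
|\ip{v_t,a_{i,l}}|\le\zeta\norm{v_t}\qquad\text{for all }(i,l)\notin S_{t-1}.
\end{equation}

\begin{lemma}\label{lem:game}
$\mathrm{(a)}$ In variant {\rm(E)}, for all large $p$, there is a distribution of the hidden data and $W$ such that, for every randomized player, with probability at least $0.9$ the player is blind and $\norm{W}\le\zeta$.

$\mathrm{(b)}$ In variant {\rm(M)}, if $p\ge32(km)^3/\zeta^2$, then every deterministic player is blind for some hidden data and some $W$ with $\norm{W}\le\zeta$.
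\end{lemma}
A blind player can simulate the oracle of $g$, because $w_i$ vanishes at its queries until $(i,1)$ is disclosed.
Theorem~\ref{thm:low} then follows by scaling; see Appendix~\ref{app:low}.

\section{Application to Cone Constrained Optimization}\label{sec:cone}
Let $\Kc$ be a closed convex cone, and consider
\begin{equation}\label{eq:CP}
F^\star:=\min_x\big\{F(x)\ :\ x\in C\big\},\qquad C:=\{x:g(x)\in-\Kc\}.\tag{CP}
\end{equation}
We require $C$ to be convex, but $g$ need not be $\Kc$-convex.
We use the error measure of \cite{ZLT}, namely $\mathcal E(x):=\max\{|F(x)-F^\star|,\ \dist(g(x),-\Kc)\}$.

\begin{theorem}\label{thm:cone}
Let $f$ and $h$ be convex, with $f$ being $L_f$-smooth and $F$ being $M_F$-Lipschitz on $\R^p$.
Let $g$ be $M_g$-Lipschitz and $g'$ be $L_g$-Lipschitz.
Suppose that $C$ is convex, has diameter at most $R$, contains $x^0$, and satisfies
\[
\dist(x,C)\le\kappa_0\,\dist(g(x),-\Kc)\qquad\text{for all }x.
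\]
Then a randomized algorithm achieves $\mathcal E(x)\le\eps$ with probability at least $2/3$ in $\Oc(\eps^{-5/4})$ calls as $\eps\to0$, with a constant independent of $p$ and $n$.
For suitable fixed values of the six constants and unrestricted dimension, every randomized algorithm needs $\Omega(\eps^{-5/4})$ calls.
\end{theorem}

\appendix
\section{One-Iteration Analysis of Algorithm~\ref{alg}}

\subsection{The proof of Lemma~\ref{lem:inner}(a)}
Let $H_\beta(u):=\max_y\{\ip{y,u}-H^*(y)-\frac\beta2\norm{y}^2\}$.
Then $0\le H-H_\beta\le\beta M_H^2/2$, and the maximizer $\nabla H_\beta(u)\in\mathrm{dom}(H^*)$ is $1/\beta$-Lipschitz in $u$ \cite{Nes}.
The function $\Psi_\beta:=f+H_\beta\circ g+\frac\lambda2\norm{\cdot-z}^2$ is convex, because it is a supremum of convex functions when $\lambda\ge\rho$.
Its gradient is $\nabla\Phi_y(x)+\lambda(x-z)$ with $y=\nabla H_\beta(g(x))$.
Hence it is $\ell$-smooth with $\ell:=L+\lambda+M_g^2/\beta$.

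After $N'$ steps of constant-step FISTA on $\Psi_\beta+h$ from a point $u$, the objective exceeds its value at any point $u'$ by at most $2\ell\norm{u-u'}^2/N'^2$ \cite{BT,Tse}.
Put $u^{-1}:=z$, $N_j:=2^jN$, and $\beta_j:=64M_g^2/(\lambda N_j^2)$, so that $\ell\le\lambda N_j^2/32$.
Let $u^j$ be the result of $N_j$ steps from $u^{j-1}$ with $\beta=\beta_j$. Taking $u'=z^+$ gives
\begin{equation}\label{eq:rec}
\mathrm{gap}_z(u^j)\le\frac\lambda{16}\norm{u^{j-1}-z^+}^2+\frac{32G^2}{\lambda N_j^2}
\le\frac\lambda{16}\norm{u^{j-1}-z^+}^2+4^{-j}\frac\varphi2.
\end{equation}
For $j=0$, this is at most $B$.
For $j\ge1$, \eqref{eq:growth} and induction bound it by $4^{-j}(B/2+\varphi/2)\le4^{-j}B$.

If we instead repeat the stage $j=0$ from its own output, then \eqref{eq:rec} maps a gap $\Delta$ to at most $\Delta/8+\varphi/2$.
This proves the last assertion. \qed

\subsection{The proof of Lemma~\ref{lem:inner}(b)}
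We use \cite[Theorem 1.2]{KOS}: if the rows of a matrix $M$ have norm at most one, then a deterministic algorithm minimizes $\max_j(Mv)_j$ over the unit ball to accuracy $\eps'$ with $\Ot(\eps'^{-2/3})$ products by $M$ and $M^\top$.

The functions $\psi_j:=g_j+\frac L2\norm{\cdot-z}^2$ are convex and $2L$-smooth, and $\Pc_z=\max_j\psi_j$.
We maintain a point $x$ with $\Pc_z(x)\le\Pc_z(z)$ and a bound $\Delta\ge\mathrm{gap}_z(x)$, starting from $x=z$ and $\Delta=G^2/(2L)$.
Such a point has $L\norm{x-z}\le2G$, so $\norm{\nabla\psi_j(x)}\le3G$.
Let $r:=\sqrt{2\Delta/L}$. Then $\norm{x-z^+}\le r$ and $\Delta\le Gr/2$.

Put $c_j:=\max\{\psi_j(x)-\Pc_z(x),-4Gr\}$, and solve to accuracy $\Delta/10$ the game
\[
\min_{t^2+\norm{w}^2\le1}\ \max\Big\{-\tfrac\Delta2t,\ \max_j\big[c_jt+r\ip{\nabla\psi_j(x),w}\big]\Big\}.
\]
Its rows have norm at most $5Gr$, so this takes $\Ot((G/\sqrt{L\Delta})^{2/3})$ oracle calls.

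Suppose that $\mathrm{gap}_z(x)>\Delta/2$.
By convexity of the $\psi_j$, the point $(1,(z^+-x)/r)/\sqrt2$ has value at most $-\Delta/(2\sqrt2)$.
The computed $(t,w)$ therefore has value at most $-\Delta/4$.
Hence $t\ge1/2$, and $d:=rw/t$ satisfies $\norm{d}\le2r$ and $\psi_j(x)+\ip{\nabla\psi_j(x),d}\le\Pc_z(x)-\Delta/4$ for all $j$. It follows that
\[
\Pc_z(x+d/64)\le\Pc_z(x)-\frac\Delta{256}+\frac{4Lr^2}{64^2}=\Pc_z(x)-\frac\Delta{512}.
\]
We move to $x+d/64$ whenever $t\ge1/2$ and the move decreases $\Pc_z$.
Whether or not $\mathrm{gap}_z(x)>\Delta/2$, we may then replace $\Delta$ by $\frac{511}{512}\Delta$.
The costs grow geometrically, and summing them until $\Delta\le4^{-j}\varphi$ proves the claim. \qed

\subsection{The proof of Lemma~\ref{lem:step}}
We have $\Sigma_k=\Sigma_{k-1}+t_k$, $\tau_k=t_k/\Sigma_k$, and $t_k^2\le\Sigma_k/(4\lambda)$.
Apply the hypothesis at $u=x^{k-1}$ with weight $\Sigma_{k-1}$, and at $u=x^\star$ with weight $t_k$. This gives
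\[
\Sigma_k[Q(x^k)-Q(x^\star)]\le\Sigma_{k-1}[Q(x^{k-1})-Q(x^\star)]+t_k\ip{s,v^{k-1}-x^\star}+\Sigma_ke.
\]
Now add $\frac12\norm{v^k-x^\star}^2\le\frac12\norm{v^{k-1}-x^\star}^2-t_k\ip{\hat s^k,v^{k-1}-x^\star}+\frac12t_k^2\norm{\hat s^k}^2$. \qed

\section{Convergence Rates}

\subsection{The proofs of Theorem~\ref{thm:up} and Corollary~\ref{cor:sc}}
Condition on the past at iteration $k$.
By \eqref{eq:growth} and \eqref{eq:inner}, $\norm{u^j-z^+}\le2^{-j}\sqrt{2B/\lambda}$.
Telescoping gives $\E\hat s^k=s$, and
\[
\E\norm{\hat s^k-s}^2\le\lambda^2\sum_{j\ge1}\frac{\norm{u^j-u^{j-1}}^2}{\pi_j}\le9\lambda B\sum_{j\ge1}(3/4)^j=27\lambda B.
\]
Moreover, $\Pc(x^k)\le\Pc(z^+)+\norm{s}^2/(2\lambda)+B$.
By \eqref{eq:reg}, Lemma~\ref{lem:step} applies to $Q=\Pc$ with $e=B-\norm{s}^2/(2\lambda)$. We have
\[
e+\frac{\E\norm{\hat s^k}^2}{8\lambda}\le\frac{35}8B-\frac{3\norm{s}^2}{8\lambda}\le5\varphi.
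\]
Therefore, whenever $z^k$ is regular,
\begin{equation}\label{eq:pot}
\E\Vc_k\le\E\Vc_{k-1}+5\varphi\Sigma_k.
\end{equation}
Summing yields $\E[\Pc(x^K)-\Pc^\star]\le8\lambda R^2/K^2+5K\varphi\le\eps$.

In the Euclidean model, $\E2^J=4$, so the expected cost is
\[
\Oc\big(K\sqrt{1+L/\lambda}+GK^{3/2}/\sqrt{\lambda\eps}\big)=\Oc(1+T_{\rm E}).
\]
For finite maxima, it is $\Ot(K+K(GR/(\eps\sqrt K))^{2/3})=\Ot(T_{\rm M})$, since $K=\Oc(T_{\rm M})$ under Assumption~\ref{as:M}.

With $\Xc=\R^p$, this proof uses only $\E\norm{x^0-x^\star}^2\le R^2$.
If $\Pc$ is $\mu$-strongly convex and the expected error is at most $\Delta$, we can thus halve it by taking $R^2=2\Delta/\mu$.
This costs $\Oc(\sqrt{1+L/\mu}+G(1+\rho/\mu)^{1/4}/\sqrt{\mu\Delta})$ calls.
Summing over $\Delta=2^{-i}\Delta_0>\eps$ proves the corollary. \qed

\subsection{The proof of Theorem~\ref{thm:det}}
Let $Q$ be $\mu$-strongly convex and $\kappa\mu$-smooth, with minimizer $x_Q$.
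Suppose that, for every $\delta>0$, its gradient can be evaluated within error $\delta$ at cost $n_0+(G/\delta)^q$, where $q\in\{1,2/3\}$.
Given a point within distance $r$ of $x_Q$, consider two tasks:
\[
\text{(D): find $x$ with }\norm{x-x_Q}\le\delta/\mu,\qquad\text{(S): find $x$ with }\norm{\nabla Q(x)}\le\delta.
\]
We say that a task has \emph{exponent} $a\in(0,1/2]$ if it can always be solved deterministically at cost $\Ot(\sqrt\kappa\,n_0+\kappa^a(G/\delta)^q)$.
Here $\Ot$ hides a power of $\log(2+\kappa+\mu r/\delta)$.
Adding a known quadratic to $Q$ does not change the cost of a gradient.

\medskip\noindent\textbf{Step 1: If (D) has exponent $a$, then so does (S).}
Let $I:=\lceil\log_2\kappa\rceil$, $\mu_i:=2^i\mu$, $\delta':=\delta/(3I+2)$, and $Q_0:=Q$.
For $i=0,\dots,I$, use (D) to find $x_i$ within $\delta'/\mu_i$ of the minimizer of $Q_i$, and set $Q_{i+1}:=Q_i+\frac{\mu_i}2\norm{\cdot-x_i}^2$.
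Each $Q_i$ is $\mu_i$-strongly convex, with condition number at most $\kappa$.

The minimizer of $Q_{i+1}$ is within $\delta'/\mu_i$ of $x_i$.
Thus $\norm{x_{i+1}-x_i}\le\frac32\delta'/\mu_i$ and $\norm{x_I-x_i}\le3\delta'/\mu_i$.
Since $Q_I$ is $2\mu_I$-smooth,
\[
\norm{\nabla Q(x_I)}\le\norm{\nabla Q_I(x_I)}+\sum_{i<I}\mu_i\norm{x_I-x_i}\le(2+3I)\delta'=\delta.
\]

\noindent\textbf{Step 2: Solving (D) by (S) with a smaller condition number.}
It suffices to halve the bound $r\ge\norm{x^0-x_Q}$ as long as $r>\delta/\mu$.
Fix an integer $1\le K\le2\sqrt\kappa$. Put $\lambda:=\mu K^2/256$ and $\delta_1:=\mu r/64$, and let $\Xc$ be the ball of radius $r$ about $v^0=x^0$.
Run \eqref{eq:upd} for $K$ steps as follows.
Obtain $x^k$ by solving (S) for $Q+\frac\lambda2\norm{\cdot-z^k}^2$, from $z^k$, with tolerance $\sqrt K\delta_1$.
Then evaluate $\hat s^k$ within $\delta_1$ of $s:=\nabla Q(x^k)$.

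Let $d:=s+\lambda(x^k-z^k)$. Then $\ip{s,x^k-z^k}=\ip{s,d-s}/\lambda\le(\norm{d}^2-\norm{s}^2)/(2\lambda)$.
By convexity, Lemma~\ref{lem:step} applies with $e=(K\delta_1^2-\norm{s}^2)/(2\lambda)$.
Using $\norm{\hat s^k}^2\le2\norm{s}^2+2\delta_1^2$, we obtain
\[
Q(x^K)-Q(x_Q)\le\frac{8\lambda r^2}{K^2}+2r\delta_1+\frac{3K^2\delta_1^2}{4\lambda}=\frac7{64}\mu r^2.
\]
Hence $\norm{x^K-x_Q}\le r/2$.

Each $x^k$ is within $\sqrt K\delta_1/\lambda=4rK^{-3/2}$ of the exact proximal point of $z^k$.
Nonexpansiveness and induction give $\norm{z^k-x_Q}\le6r$, which also bounds the initial distance of each inner task.
The inner condition number is at most $1+256\kappa/K^2$.

\medskip\noindent\textbf{Step 3: Recursion.}
For $K=\lceil\sqrt\kappa\rceil$, the inner condition number is at most $257$.
Gradient descent, with gradient errors a small constant fraction of the tolerance, then solves each inner task in $\Ot(1)$ steps.
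So (D) and (S) have exponent $1/2$.

If (S) has exponent $a$, then Step 2 costs
\[
\Ot\Big(\sqrt\kappa\,n_0+K\big[1+(\kappa/K^2)^aK^{-q/2}\big](G/\delta)^q\Big).
\]
Take $K=\lceil\kappa^{a'}\rceil$ with $1/a'=2+q/(2a)$.
The bracket is then at most $2$, so both tasks have exponent $a'$.
The iterates of $a\mapsto a'$ converge to $(2-q)/4$.
A recursion depth depending only on $\nu$ therefore gives an exponent at most $(2-q)/4+\nu$.
By the distance bounds in Steps 1 and 2, all queries lie within $\Oc_\nu(r+\delta/\mu)$ of $x_Q$.

\medskip\noindent\textbf{Step 4: Application to \eqref{eq:P}.}
Let $\lambda$ now be as in Theorem~\ref{thm:up}, and let $M(z):=\min_u\Pc_z(u)$.
This function is convex and $\lambda$-smooth, with minimum $\Pc^\star$ at $x^\star$.
Take $Q:=M+\frac\mu2\norm{\cdot-x^0}^2$ with $\mu:=\eps/(2R^2)$. Then $\kappa=1+2\lambda R^2/\eps$, and we may take $r=R$.

By \eqref{eq:growth}, a point $u$ with $\mathrm{gap}_z(u)\le\delta^2/(2\lambda)$ gives $\nabla M(z)$ within error $\delta$.
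Lemma~\ref{lem:inner}, with $S=\Oc_\nu(\lambda R)$, thus supplies the required gradients up to logarithmic factors.
We have $(n_0,q)=(\sqrt{1+L/\lambda},1)$ in the Euclidean model and $(n_0,q)=(1,2/3)$ for finite maxima.

Solving (S) with $\delta=\eps/(2R)$ gives a point $z$ with $M(z)\le Q(x^\star)+\delta^2/(2\mu)\le\Pc^\star+\eps/2$.
Any $u$ with $\mathrm{gap}_z(u)\le\eps/2$ is then an $\eps$-solution.
The limiting exponents $1/4$ and $1/3$ give the two stated bounds. \qed

\section{Lower Complexity Bounds}

\subsection{The proof of Lemma~\ref{lem:inst}}\label{app:inst}
We first check that the maps $V_j$ exist in (E).
Draw them independently and uniformly.
For fixed unit vectors $v,v'$, we have $\Pb(|\ip{V_jv,V_{j'}v'}|>\zeta/2)\le2e^{-D\zeta^2/8}\le2e^{-8p}$.
An operator norm is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^p$.
Since $2p^2\,81^pe^{-8p}<1$, a union bound proves existence.

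(a) Let $\Pc_0$ and $\Pc_{ij}$ be the pieces of \eqref{eq:H} composed with $g$.
We have $\norm{A}\le2$, and $W$ changes each piece by at most $2\zeta\theta$.
The piece $\Pc_0$ is convex. So is each true piece, because $w_i$ cancels in it.
Let $\mathbf d_i:=(u_{i,l}-u_{i,l-1})_{l=2}^{2m}$.
Up to the contribution of $W$, the true piece equals $\alpha u_{i,1}+|\mathbf d_i|-i\eta$.
In both variants, $\alpha|u_{i,l}-u_{i,1}|\le\alpha\norm{\mathbf d_i}_1\le|\mathbf d_i|$. Averaging over $l>m$ gives
\begin{equation}\label{eq:true}
\Pc_{ij_i}\ge\bar u_i-i\eta-2\zeta\theta.
\end{equation}
For a decoy, $\norm{V_j^\top V_{j_i}}\le\zeta$ gives $\Pc_{ij}\le-i\eta-w_i+4\zeta\theta$.

If $\theta\le6$, we use $w_i\ge-\bar u_{i-1}-\zeta\theta-\eta/2$ and \eqref{eq:true} to get
\[
\Pc_{ij}\le\Pc_{i-1,j_{i-1}}-\eta/2+7\zeta\theta\le\Pc_{i-1,j_{i-1}}.
\]
If $\theta\ge6$, then $\Pc_{ij}\le4\zeta\theta\le(\delta/2-\zeta)\theta\le\Pc_0$.
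So $\Pc$ is the maximum of $\Pc_0$ and the true pieces, and is convex.

At the unit vector $x=-(2mk)^{-1/2}\sum_{i,l}a_{i,l}$, all $\mathbf d_i$ vanish and $\alpha u_{i,1}=-\delta$.
There, $\Pc_0$ and all true pieces are at most $-\delta$, so $\Pc^\star\le-\delta$.
On the other hand, $\Pc\ge\Pc_0>0$ when $\theta\ge4$. This locates a minimizer.

(b) We may assume $\theta<4$. Then \eqref{eq:true} gives $\Pc(x)\ge-k\eta-12\zeta>-2\delta/3$.

(c) The bound on $H$ follows from the Cauchy--Schwarz inequality.
The gradients of the $\bar u_i$ are orthogonal and have norm $\gamma$.
So the Jacobian of $x\mapsto(\bar u_{i-1}+\zeta\theta)_i$ has norm at most $\gamma+\zeta\sqrt k\le2\gamma$, and it is $\zeta\sqrt k$-Lipschitz.
Also, $\omega'$ takes values in $[0,1]$ and is $1/\eta$-Lipschitz.
Thus $(w_i)_i$ is $2\gamma$-Lipschitz, and its Jacobian is Lipschitz with constant $4\gamma^2/\eta+\zeta\sqrt k\le17k^2\delta$.

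The vectors $b_{i,1}-e_i$ are orthogonal and have norm $\sqrt2$.
Hence $g$ is Lipschitz with constant $2+\zeta+\delta+2\sqrt2\gamma\le5$, and $g'$ with constant $\delta+17\sqrt2k^2\delta\le26k^2\delta$.
If $k=1$, only the coordinate $d_0$ is nonlinear. It is convex, and its multiplier is nonnegative. \qed

\subsection{The proof of Lemma~\ref{lem:game}(a)}
Draw the frame $(a_{i,l})$, the indices $j_2,\dots,j_k$, and the frames $(\xi_{i,l})_l$ independently and uniformly.
Let $W\in\R^{n\times p}$ have independent $N(0,\sigma^2)$ entries, with $\sigma:=\zeta/(3\sqrt n)$.
We keep $k$ and $m$ fixed and let $p\to\infty$.
Then $p\le n=\Oc(p)$, and $\Pb(\norm{W}>\zeta)\le e^{-n/2}$ by the standard Gaussian bound $\Pb(\norm{W}>\sigma(\sqrt n+\sqrt p+t))\le e^{-t^2/2}$.
It suffices to show that every sequence of players, indexed by $p$, is blind with probability tending to one.

\medskip\noindent\textbf{Step 1: Each answer contains fresh noise.}
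We write the formulas for a right query; for a left query, transpose the matrices.
Let $\bar v_t$ be the normalized component of $v_t$ orthogonal to the earlier queries on the same side.
If this component is zero, the answer is already known, and we set $\bar v_t=0$ and $Y_t=0$.
Otherwise, let $\Pi_t$ project onto the orthogonal complement of the earlier queries on the other side.
The answer is determined by the earlier answers and
\[
Y_t:=\Pi_t(A+W)\bar v_t.
\]
Let the history $\mathcal F_t$ consist of the player's random seed, $Y_1,\dots,Y_t$, and the vectors indexed by $S_t$.
Given the hidden data and $\mathcal F_{t-1}$, the block of $W$ orthogonal to all earlier queries on both sides is still a centered Gaussian matrix with entry variance $\sigma^2$.
Indeed, each round conditions only on linear functionals of $W$ orthogonal to this block.
So $Y_t$ has conditional law $N(\Pi_tA\bar v_t,\sigma^2\Pi_t)$.

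\medskip\noindent\textbf{Step 2: A reference law.}
Let $A_t$ be the sum of the terms of \eqref{eq:A} whose vector $b_{i,l}$ has its index in $S_t$.
Define a law $\Qb$ on the hidden data and the history in the same way as the true law $\Pb$, except that $Y_t$ has conditional mean $\Pi_tA_t\bar v_t$.
Under $\Qb$, the history $\mathcal F_t$ is a function of the seed, the vectors indexed by $S_t$, and independent Gaussian noise.

Condition on all lexicographically earlier vectors.
Then $a_{i,l}$ is uniform on the unit sphere of a subspace of dimension at least $p/2$, and so is $b_{i,l}$ for $l\ge2$.
For $i\ge2$, the vector $b_{i,1}$ is uniform among $p$ orthonormal vectors.
Hence every unit vector $v$ of the appropriate dimension that is determined by $\mathcal F_{t-1}$ satisfies
\begin{equation}\label{eq:mom}
\E_\Qb\ip{v,a_{i,l}}^2\le\frac2p\ \text{ for }(i,l)\notin S_{t-1},\qquad
\E_\Qb\ip{v,b_{i,l}}^2\le\frac2p\ \text{ for }(i,l)\notin S_t.
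\end{equation}
In particular, the player is blind with $\Qb$-probability tending to one.

The matrix $A-A_t$ involves only the vectors listed in \eqref{eq:mom}, because the last element of $S_t$ is not in $S_{t-1}$.
Since $p\sigma^2$ is bounded away from zero, the variable $Z_t:=\norm{(A-A_t)\bar v_t}/\sigma$ satisfies $\sup_p\E_\Qb Z_t^2<\infty$.

\medskip\noindent\textbf{Step 3: Contiguity.}
We show by induction on $t$ that, for events $E_p$ determined by the hidden data and $\mathcal F_t$,
\begin{equation}\label{eq:contig}
\Qb(E_p)\to0\quad\Longrightarrow\quad\Pb(E_p)\to0.
\end{equation}
For $t=0$, the two laws coincide.
For $t\ge1$, put $\chi_p:=\max\{\Qb(E_p),1/p\}$.
Let $q_p$ be the conditional $\Qb$-probability of $E_p$ given the hidden data and $\mathcal F_{t-1}$. Define
\[
B_p:=\{q_p>\chi_p^{1/2}\}\cup\{e^{Z_t^2/2}>\chi_p^{-1/8}\}.
\]
Markov's inequality gives $\Qb(B_p)\to0$.
The event $B_p$ is determined by the hidden data and $\mathcal F_{t-1}$, so $\Pb(B_p)\to0$ by induction.

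The two conditional laws of $Y_t$ have the same covariance, and their means differ by at most $\sigma Z_t$.
Their likelihood ratio thus has second moment at most $e^{Z_t^2}$.
Outside $B_p$, the Cauchy--Schwarz inequality bounds the conditional $\Pb$-probability of $E_p$ by $q_p^{1/2}e^{Z_t^2/2}\le\chi_p^{1/8}$.
This proves \eqref{eq:contig}.
Apply it with $t=km$ to the event that the player is not blind. \qed

\subsection{The proof of Lemma~\ref{lem:game}(b)}
After seeing query $t$, we choose the vectors indexed by $S_t\setminus S_{t-1}$ in order.
Take $a_{i,l}$ orthogonal to the earlier vectors $a$ and to all right queries so far.
Let $\Pi$ project onto the span of the left queries so far.
At least $p/2$ coordinate vectors are admissible for $b_{i,l}$, and the squared norms of their projections sum to at most $km$.
Choose one with $\norm{\Pi b_{i,l}}^2\le2km/p$, and put $\tilde b_{i,l}:=b_{i,l}-\Pi b_{i,l}$.
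After the last round, choose the remaining vectors in the same way.

Let $A+W$ be the matrix \eqref{eq:A} with $\tilde b$ in place of $b$.
Then $\norm{W}\le4km\sqrt{2km/p}\le\zeta$.
We answer query $t$ using only the terms indexed by $S_t$.
Every other term involves only vectors chosen after query $t$ was seen, so it annihilates that query.
The answers are therefore consistent with $A+W$, and all inner products in \eqref{eq:blind} vanish. \qed

\subsection{The proof of Theorem~\ref{thm:low}}\label{app:low}
\textbf{Step 1: Simulation.}
Consider an algorithm that makes $T$ calls to the oracle of $g$, where $3T+1\le km$.
A player answers a call $(x,v,y)$ by querying $(A+W)x$, $(A+W)v$, and $(A+W)^\top y$, in this order.
It adds the public terms of \eqref{eq:g} and their derivatives.
It also adds the term $w_i(x)(b_{i,1}-e_i)$ and its derivatives if $(i,1)$ was disclosed before the call, in which case this term is known.
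Finally, it submits the algorithm's output $\hat x$ as a right query.

Suppose that the player is blind.
If $(i,1)$ is undisclosed, then so is the second half of block $i-1$.
Hence $|\bar u_{i-1}(x)|\le\zeta\norm{x}<\zeta\theta(x)$, and $w_i$ vanishes near $x$.
All simulated answers are thus correct, and the simulated run is the true run.
Similarly, $|\bar u_k(\hat x)|\le\zeta\theta(\hat x)$.

By Lemmas~\ref{lem:inst} and \ref{lem:game}, there is an instance with $\norm{W}\le\zeta$ on which
\begin{equation}\label{eq:fail}
\Pc(\hat x)-\Pc^\star>\delta/3.
\end{equation}
In (M), this holds for every deterministic algorithm.
In (E), by averaging over the instance, it holds with probability at least $0.9$ for every randomized algorithm.

\medskip\noindent\textbf{Step 2: Scaling.}
Take $F=0$ and $x^0=0$, and replace $g(x)$ by $(3\eps/\delta)\,g(4x/R)$.
Then \eqref{eq:fail} means an error larger than $\eps$, and a minimizer lies within distance $R$.
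By Lemma~\ref{lem:inst}(c), each $\ip{y,g(\cdot)}$ with $\norm{y}\le2$ has Lipschitz and smoothness constants at most
\begin{equation}\label{eq:scale}
\frac{120\,\eps}{\delta R}\qquad\text{and}\qquad\frac{2500\,k^2\eps}{R^2}.
\end{equation}
The first quantity also bounds $M_gM_H$.
Below, $c_1\le1/50$ is a small absolute constant, and $c$ is sufficiently small in terms of $c_1$.

\medskip\noindent\textbf{Step 3: Part (b).}
In (M), $\Pc$ is the maximum of $d_0$ and the scalar functions $d_i+c_{ij}\pm(V_j^\top r_i)_t$, evaluated along $g$.
There are at most $2kp^2+1$ of them.
Each has the form $\ip{y,g(\cdot)}$ for a public $y$ with $\norm{y}\le2$.
So one call to their oracle is simulated by one call to that of $g$.

Here $1/\delta=(2m)^{3/2}\sqrt k$. Choose
\[
k:=\Big\lfloor c_1\sqrt{LR^2/\eps}\Big\rfloor,\qquad m:=\Big\lfloor\frac12\Big(\frac{GR}{120\,\eps\sqrt k}\Big)^{2/3}\Big\rfloor.
\]
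The hypotheses give $k\ge1$ and $\sqrt k\le\sqrt{c_1}\,GR/\eps$, so $m\ge4$.
The constants \eqref{eq:scale} are at most $G$ and $L$, and $km=\Theta(T_{\rm M})$.
The dimension required by Lemma~\ref{lem:game}(b) is polynomial in $GR/\eps$.

\medskip\noindent\textbf{Step 4: Part (a).}
In (E), $1/\delta=2m\sqrt k$. Choose
\[
k:=\max\Big\{1,\Big\lfloor c_1\sqrt{\rho R^2/\eps}\Big\rfloor\Big\},\qquad m:=\Big\lfloor\frac{GR}{240\,\eps\sqrt k}\Big\rfloor.
\]
Suppose that $m\ge4$. The Lipschitz bound in \eqref{eq:scale} is at most $G$.
For $k\ge2$, the smoothness bound is at most $\rho$.
For $k=1$, it is at most $L$, and the representation is convex.
So Assumption~\ref{as:E} holds, and $km$ has the order of the second term of $T_{\rm E}$.
If $m<4$, that term is $\Oc(k)=\Oc(\sqrt{LR^2/\eps})$.

It remains to prove the bound $\Omega(\sqrt{LR^2/\eps})$. This bound is classical, and it also follows from our instance.
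Take the unscaled variant (E) with $k=1$, and let $\tilde f:=H_\beta\circ g$ with $\beta:=\delta/12$.
This function is convex and $\Oc(1/\delta)$-smooth, and $0\le\Pc-\tilde f\le\delta/8$.
It has a minimizer of norm at most $4$, and two calls give its value and gradient.
By \eqref{eq:fail}, minimizing it within $\delta/6$ takes $\Omega(m)$ calls.
Now use $f(x):=(6\eps/\delta)\tilde f(4x/R)$ in \eqref{eq:P}, with zero compositional term.
It is $\Oc(m^2\eps/R^2)$-smooth, so we may take $m$ of order $\sqrt{LR^2/\eps}$. \qed

\section{The Proof of Theorem~\ref{thm:cone}}
\textbf{Upper bound.}
Let $\Lambda:=3\kappa_0M_F$ and $H:=\Lambda\,\dist(\cdot,-\Kc)$.
Then Assumption~\ref{as:E} holds with $\rho=\Lambda L_g$, although $\Pc=F+H\circ g$ need not be convex.
The error bound gives $F(x)\ge F^\star-\kappa_0M_F\,\dist(g(x),-\Kc)$.
Hence every solution of \eqref{eq:CP} minimizes $\Pc$, and
\[
\mathcal E(x)\le\max\{1,(2\kappa_0M_F)^{-1}\}\,[\Pc(x)-F^\star].
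\]
Put $\lambda:=\rho+M_F/R$ and $r_0:=M_F/\lambda\le R$.

We claim that every $z$ with $\dist(z,C)\le r_0$ is regular.
Let $z^+$ minimize $F+\frac\lambda2\norm{\cdot-z}^2$ over $C$.
Then $s=s_1+s_2$, where $s_1\in\partial F(z^+)$ and $s_2$ is normal to $C$ at $z^+$.
Since $z^+=\proj_C(z-s_1/\lambda)$, we have $\norm{s_2}\le2M_F$ and $\norm{z-z^+}\le2r_0$.
Thus $\ip{s_2,u-z^+}\le2M_F\,\dist(u,C)\le H(g(u))$ for all $u$, which proves \eqref{eq:reg}.

Run Algorithm~\ref{alg} with $\varphi\le\lambda r_0^2/32$, and with $\Xc$ the ball of radius $R$ about $x^0$.
Start the counter after $k_0:=\lceil24R/r_0\rceil$, with $x^{k_0}=v^{k_0}=x^0$.
Suppose that $\dist(x^{k-1},C)\le3r_0/4$.
Then $\norm{v^{k-1}-x^{k-1}}\le3R$ and $\tau_k\le r_0/(12R)$, so $\dist(z^k,C)\le r_0$.
By \eqref{eq:growth} and \eqref{eq:inner},
\[
\norm{x^k-(z^k)^+}^2\le r_0^2/2+2\varphi/\lambda\le(3r_0/4)^2.
\]
By induction, all $z^k$ are regular.
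Then \eqref{eq:pot} gives $\E[\Pc(x^K)-F^\star]\le\Vc_{k_0}/\Sigma_K+5K\varphi$, where $\Vc_{k_0}\le\Sigma_{k_0}M_FR+R^2/2$.
Take $K$ of order $\eps^{-1/2}$ and $\varphi$ of order $\eps^{3/2}$.
The expected cost is $\Oc(K\varphi^{-1/2})=\Oc(\eps^{-5/4})$, and Markov's inequality completes the argument.

\medskip\noindent\textbf{Lower bound.}
Take the unscaled variant (E) with $m=\lceil k^{3/2}\rceil$.
Then $\delta=\Theta(k^{-2})$, and all constants in Lemma~\ref{lem:inst}(c) are absolute.
Minimize $t$ subject to
\[
H(g(x))\le t,\qquad\norm{x}\le4,\qquad t\le40.
\]
These are cone constraints, because $H$ is sublinear.
The feasible set is convex, has bounded diameter, and contains $(0,0)$. The optimal value is $\Pc^\star$.

The function $H\circ g$ is $10$-Lipschitz and at most $40$ on the ball.
Projecting $x$ onto the ball and then clipping $t$ therefore proves the error bound with an absolute $\kappa_0$.
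A point with $\mathcal E\le\delta/9$ satisfies $H(g(x))\le t+2\delta/9\le\Pc^\star+\delta/3$.
By \eqref{eq:fail}, finding one takes $\Omega(km)=\Omega(\delta^{-5/4})$ calls.
Choose the largest $k$ with $\delta\ge9\eps$. \qed

\end{document}
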